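\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Orb}{\mathcal O}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{How much can data-proximal networks gain?\\
Sharp limits for Lipschitz post-processing of shifted images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under suitable assumptions, data-proximal networks retain the convergence rate
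of the regularization method that they post-process. We determine how much they
can gain. The setting is worst-case noise, an operator that smooths by $a$
derivatives, a bounded image class containing small translates, a spectral or
otherwise $L^2$-stable initialization, and radially clipped networks whose
corrections have Lipschitz constants of order $L$. We prove that a rate
$\delta^s$ with $s<1/(1+a)$ forces Besov regularity of order $as/(1-s)$,
whatever the training and the budget. For Fourier multipliers of order $a$, a
spectral cutoff then has the same rate outside the null space. We find the
sharp dependence on $L$ of the gain in the constant, attain it with one network
for all small noise levels, and show that the threshold $1/(1+a)$ is optimal.
For limited-angle tomography on $L^2(\R^2)$ and translates of a disk, the best
error has order $\delta^{1/2}(\log L)^{-1/4}$ for large $L$ and
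$\delta\le cL^{-2}$. With a support constraint, and for translates of a
parallelogram with invisible edges, fixed Lipschitz networks converge at best
like $(\log(1/\delta))^{-1/2}$, whereas uniformly calm networks attain the
optimal rate $\delta^{1/2}$.

\medskip\noindent\textbf{Keywords.} Regularization, data-proximal network,
converse result, Lipschitz stability, calmness, limited-angle tomography
\end{abstract}

\section{Introduction}

Let $A$ be a linear operator between Hilbert spaces $X$ and $Y$. An image $x$
from a class $X_0\subseteq X$ is to be recovered from data
\begin{equation}\label{eq:ip}
 y=Ax+e,\qquad \|e\|\le\delta .
\end{equation}
A common approach computes a classical reconstruction $z$ and passes it through
a network trained on $X_0$. Convergence theorems for this approach typically
show that the network does no harm. The reason for using a network, however, is
that knowledge of $X_0$ should give a smaller error. This paper shows that two
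ordinary properties together limit such an improvement: the network is
Lipschitz continuous, and a slightly shifted image is again a possible image.

\subsection{Data-proximal networks}

Frikel, G\"oppel and Haltmeier \cite{FGH} extend the null-space networks of
\cite{SAH} by a correction in $\ker(A)^\perp$ whose effect on the data is at
most a budget $\beta$. Their main realization is radial clipping,
\begin{equation}\label{eq:dp}
 f_\beta(z)=z+P_{\ker(A)}U(z)+\phi_\beta(\|AV(z)\|)\,P_{\ker(A)^\perp}V(z),
 \qquad \phi_\beta(t)=\min\{1,\beta/t\},
\end{equation}
with Lipschitz maps $U$ and $V$. They show that fixed $U,V$ and
$\beta=O(\delta)$ preserve the rate of a data-proximal initial method under a
uniformity assumption on $V$ \cite[Corollary~3.14]{FGH}. Their general
convergence theorem \cite[Theorem~3.8]{FGH} needs no uniform Lipschitz bound. It
suffices that the networks approach the right limit and are uniformly
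\emph{calm}, that is, $\|f(z)-f(x)\|\le C\|z-x\|$ for exact solutions $x$.
Quantifying the gain at a fixed noise level is posed as an open problem in
\cite[Section~6]{FGH}.

This suggests three questions. Can a fixed network beat the best classical
rate? How large is its gain at a given noise level? Does the passage from
Lipschitz continuity to calmness change the attainable accuracy?

\subsection{Converse results and stability barriers}

For spectral regularization, a convergence rate implies smoothness of the
solution, often in a Besov space \cite{Neu,HW}. These converse results use the
explicit form of the method. They fail for general nonlinear methods, because
H\"older stability can hold on low-dimensional families of rough images
\cite{AAS}. For the same reason, the instability results for limited-data
tomography on Sobolev balls \cite{KRS} give no lower bound on such families.

For learned methods, accuracy on two images with similar data forces a large
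Lipschitz constant \cite{GAHA}. The closest result we know is the version of
this two-point inequality for null-space and residual networks by Keltsch et
al.\ \cite[Theorem~4]{Kel}. It concerns one pair of images and does not identify
attainable rates. Moreover, a bound on the Lipschitz constant of the whole
network does not constrain \eqref{eq:dp}: for fixed $U$ and $V$, that constant
can tend to infinity as $\beta\to0$ \cite[Example~3.12]{FGH}.

Our proofs draw on several known ideas. Translates of an image with edges form
a nondifferentiable manifold in $L^2$ \cite{DG}. Nonexpansive maps that commute
with translations preserve moduli of continuity \cite{CT}; our networks,
however, need not commute with translations. Lipschitz extension has been used
to construct decoders in \cite{JAW,CDPW}, and block thresholding is standard in
statistics \cite{Cai}.

\subsection{Contributions and outline}

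All errors are worst-case errors in \eqref{eq:ip}, on bounded classes formed by
the small translates of a set of images. The lower bounds hold for
\emph{$L$-stable} methods. These include \eqref{eq:dp} with $(L-1)$-Lipschitz
$U,V$ and any budget, applied to a Tikhonov or spectral cutoff reconstruction
with an a priori parameter. The networks may be retrained for each $\delta$.

Let $A$ smooth by $a$ derivatives. For $0<s<1/(1+a)$ and $L\ge1$, put
\begin{equation}\label{eq:gain}
 \nu=\frac{as}{1-s}\in(0,1),\qquad
 \gamma(L)=\begin{cases}
 1,&\nu+a<1,\\
 (1+\log L)^{s/2},&\nu+a=1,\\
 L^{s(\nu+a-1)/(1-\nu)},&\nu+a>1.
 \end{cases}
\end{equation}
We prove that an $L$-stable method has rate $s$ only on classes that are
bounded in $B^\nu_{2,\infty}$ (Theorem~\ref{thm:converse}). If $A$ is a Fourier
multiplier of order $a$, a spectral cutoff then recovers the component in
$\ker(A)^\perp$ at the same rate, with a constant that is larger by a factor of
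at most $C\gamma(L)$ (Corollary~\ref{cor:gain}). This component is the only one
in which \eqref{eq:dp} differs from a null-space network.

Both the factor and the range of $s$ are optimal. For multipliers and the
translates of an image of exact smoothness $\nu$, the best $L$-stable error is
of order $\delta^s/\gamma(L)$ when $L$ is large and $\delta$ is below an
explicit power of $1/L$. A single network of the form \eqref{eq:dp} attains it
at all these noise levels (Theorem~\ref{thm:sharp}). For $s\ge1/(1+a)$, the
converse theorem fails (Proposition~\ref{prop:threshold}).

In limited-angle tomography on $L^2(\R^2)$, gaining a large factor $g$ on
shifted disks at small noise levels requires $L\ge\exp(cg^4)$
(Corollary~\ref{cor:disk}). With a support constraint, a stable method can have
a H\"older rate only if Besov regularity of order below one near the visible
directions extends to all directions (Theorem~\ref{thm:microlocal}). For a
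shifted parallelogram with invisible edges, the best fixed Lipschitz networks
converge logarithmically, whereas calm networks reach $\delta^{1/2}$
(Theorem~\ref{thm:calm}).

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:converse} proves
the converse theorem, and Section~\ref{sec:fixed} constructs matching networks.
Section~\ref{sec:ct} treats tomography, and Section~\ref{sec:conclusion}
discusses the scope of the results.

\section{Mathematical preliminaries}\label{sec:prelim}

Let $\Omega\subseteq\R^d$ be open, and let $X=L^2(\Omega)$ consist of real
functions, extended by zero. The operator $A\colon D(A)\subseteq X\to Y$ is
closed and densely defined. We use the unitary Fourier transform
$u\mapsto\widehat u$ and write $\Ball_r$ for the closed ball of radius $r$ about
the origin of $\R^d$. In any Hilbert space, $\Phi_\beta$ denotes the metric
projection onto the closed ball of radius $\beta\ge0$. As in \cite{FGH}, the
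networks $U,V$ are arbitrary Lipschitz maps; $V$ takes values in $D(A)$.

\subsection{Operators and image classes}

\begin{definition}[Smoothing operators and multipliers]
Let $a>0$.
\begin{enumerate}
\item[(a)] $A$ is \emph{smoothing of order $a$} if every $u\in X$ with
$|\xi|^{-a}\widehat u\in L^2$ belongs to $D(A)$ and satisfies
$\|Au\|\le C_A\||\xi|^{-a}\widehat u\|$.
\item[(b)] $A$ is a \emph{multiplier of order $a$} if $\Omega=\R^d$ and
$\|Au\|=\|\sigma\widehat u\|$ on $D(A)=\{u:\sigma\widehat u\in L^2\}$, where
$\sigma$ is even, vanishes outside a nonempty open symmetric cone $\Gamma$, and
satisfies $c_A\max\{1,|\xi|\}^{-a}\le\sigma(\xi)\le C_A|\xi|^{-a}$ on $\Gamma$.
\end{enumerate}
\end{definition}

\begin{example}[Deblurring and tomography]\label{ex:ops}
The operator $(1-\Delta)^{-a/2}$ is an injective multiplier of order $a$. Let
$\mathcal R_I$ be the planar Radon transform with angles in an interval $I$,
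$0<|I|<\pi$, and let $\Gamma$ be the open double wedge of measured frequencies.
The Fourier-slice theorem gives \cite[(4.3)]{FGH}
\begin{equation}\label{eq:slice}
 \|\mathcal R_Iu\|^2=2\pi\int_\Gamma|\xi|^{-1}|\widehat u(\xi)|^2\,d\xi .
\end{equation}
Thus $\mathcal R_I$ on $L^2(\R^2)$ is a multiplier of order $1/2$. Its
restriction to functions on the unit disk is bounded, injective, and smoothing
of order $1/2$.
\end{example}

Write $x_v=x(\cdot-v)$, and fix $r_0\in(0,1/2]$.

\begin{definition}[Shift classes]
Let $M\subseteq X$ be nonempty and bounded. The set
$\Orb(M)=\{x_v:x\in M,\ |v|\le r_0\}$ is a \emph{shift class} if it lies in
$D(A)$ and $\supp x+\Ball_{2r_0}\subseteq\Omega$ for all $x\in M$. We put
\[
 \mu_M(t)=\sup\{\|x_v-x\|:x\in M,\ |v|\le t\},
\]
and write $\Orb(x)$ and $\mu_x$ if $M=\{x\}$.
\end{definition}

For $\Omega=\R^d$, every nonempty bounded translation-invariant subset of $D(A)$
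is a shift class. Averaging
$\|x_v-x\|^2=\int|e^{-iv\cdot\xi}-1|^2|\widehat x|^2\,d\xi$ over $v\in\Ball_t$
gives
\begin{equation}\label{eq:modulus}
 \|\min\{1,t|\xi|\}\,\widehat x\|\le C_d\,\mu_x(t).
\end{equation}
The space $B^\nu_{2,\infty}$, $\nu>0$, consists of all $x\in L^2(\R^d)$ with
$\|\widehat x\|_{L^2(|\xi|>\Lambda)}=O(\Lambda^{-\nu})$. For $\nu<1$, it is
normed by $\|x\|+\sup_{t>0}t^{-\nu}\mu_x(t)$.

\subsection{Stable reconstruction methods}

A \emph{method} is a family of maps $R_\delta\colon Y\to X$. Its error over
$X_0$ is
\[
 E(\delta)=\sup\{\|R_\delta(y)-x\|:x\in X_0,\ \|y-Ax\|\le\delta\},
\]
and it has \emph{rate} $s$ if $E(\delta)=O(\delta^s)$ as $\delta\to0$.

\begin{definition}[Stable methods]\label{def:stable}
Let $L\ge1$. A method is \emph{$L$-stable at level $\delta$} if
\[
 R_\delta(Au)=G(u)+\phi(u)H(u)\qquad\text{for all }u\in D(A),
\]
where $G,H\colon D(A)\to X$ are $L$-Lipschitz in the norm of $X$ and
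$\phi\colon D(A)\to[0,1]$ is arbitrary. It is \emph{$L$-stable} if this holds at
every level, with $G,H,\phi$ depending on $\delta$.
\end{definition}

The definition concerns perturbations of the image and allows the sensitivity
to the data to blow up as $\delta\to0$. The arbitrary factor $\phi$ accounts for
radial clipping.

We use two classical initializations \cite{EHN}. The \emph{spectral cutoff}
$B_\alpha$ satisfies $B_\alpha Au=\chi_{[\alpha,\infty)}(A^*A)u$ and
$\|B_\alpha\|\le\alpha^{-1/2}$. \emph{Tikhonov regularization with the
discrepancy principle} selects the element $T_\delta(y)$ of least norm in the
closed convex set $\{z\in D(A):\|Az-y\|\le2\delta\}$. We put $T_\delta(y)=0$ if
this set is empty.

\begin{lemma}[Data-proximal post-processing is stable]\label{lem:stable}
Let $Z_\delta$ be an initial reconstruction such that $u\mapsto Z_\delta(Au)$ is
$L_Z$-Lipschitz, $L_Z\ge1$. Let $U,V$ have Lipschitz constants at most
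$L_U,L_V$. They may depend on $\delta$, and $\beta$ may depend on $(\delta,y)$.
Then $f_\beta\circ Z_\delta$ is $L$-stable with $L=L_Z\max\{1+L_U,L_V\}$. One can
take $L_Z=1$ for $T_\delta$, and for every spectral filter with
$|\lambda g_\alpha(\lambda)|\le1$ and an a priori choice of $\alpha$.
\end{lemma}

\begin{proof}
With $z=Z_\delta(Au)$, take $G(u)=z+P_{\ker(A)}U(z)$ and
$H(u)=P_{\ker(A)^\perp}V(z)$, and let $\phi(u)$ be the clipping factor. For a
filter, $\|g_\alpha(A^*A)A^*A\|\le1$. Finally, $T_\delta(Au)=u-P(u)$, where $P$
is the metric projection onto $\{h\in D(A):\|Ah\|\le2\delta\}$, and $\id-P$ is
nonexpansive.
\end{proof}

Null-space and residual networks are covered in the same way, with $H=0$.

\section{Converse results for stable post-processing}\label{sec:converse}

\subsection{An inequality for translates}

If the inputs of a stable method are close together, its outputs are close to a
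line. The following lemma turns this into a restriction on the image.

\begin{lemma}[Translates near a line]\label{lem:line}
Let $E(\delta)$ be the error, over a set containing the shift class $\Orb(x)$,
of a method that is $L$-stable at level $\delta$. Let $n\in\mathbb N$ and
$n|v|\le r_0$. Suppose that for every $w$ on the segment $[0,nv]$ there is
$u_w\in D(A)$ with
\[
 \|u_w\|\le\varepsilon,\qquad \|A(x_w-x-u_w)\|\le\delta .
\]
Then
\begin{equation}\label{eq:line}
 \|x_v-x\|\le\tfrac1n\|x_{nv}-x\|+4L\varepsilon+2E(\delta).
\end{equation}
\end{lemma}

\begin{proof}
The data $A(x+u_w)$ are admissible for $x_w$. Their reconstruction is therefore
within $E(\delta)$ of $x_w$. By stability, it is also within $2L\varepsilon$ of
$G(x)+\R H(x)$. Hence all these $x_w$ lie within $\eta=E(\delta)+2L\varepsilon$
of one line. Let $e$ be a unit vector along this line, and put
$b(\tau)=\langle x_{\tau v},e\rangle$ for $0\le\tau\le n$.

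For $0\le\tau\le n-1$, the vector $x_{(\tau+1)v}-x_{\tau v}$ has norm
$\|x_v-x\|$, and its component orthogonal to $e$ has norm at most $2\eta$. Thus
\[
 |b(\tau+1)-b(\tau)|\ge\|x_v-x\|-2\eta .
\]
We may assume that the right-hand side is positive. Since translation is
continuous in $L^2$, the function $b(\tau+1)-b(\tau)$ then has constant sign.
Summing over $\tau=0,\dots,n-1$ gives
$\|x_{nv}-x\|\ge|b(n)-b(0)|\ge n(\|x_v-x\|-2\eta)$.
\end{proof}

We obtain $u_w$ by smoothing $x_w-x$. Fix a real $k\in C_c^\infty(\R^d)$
supported in $\Ball_1$, with integral one and vanishing moments of orders
$1,\dots,\lceil a\rceil$. Put $k_r=r^{-d}k(\cdot/r)$.

\begin{lemma}[Splitting a shift]\label{lem:split}
Let $A$ be smoothing of order $a$, and let $\Orb(x)$ be a shift class. Let
$J\ge0$ and $n\ge1$ be integers, $0<r=2^Jt\le r_0$, and $|w|\le nt\le r_0$. Then
$u_w=k_r*(x_w-x)$ belongs to $D(A)$, and
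\[
 \|u_w\|\le C_0n\,2^{-J}\mu_x(2^Jt),\qquad
 \|A(x_w-x-u_w)\|\le C_0n\Bigl(\sum_{j=0}^J4^{-j}(2^jt)^{2a}\mu_x(2^jt)^2\Bigr)^{1/2},
\]
where $C_0$ depends only on $d$, $a$ and $C_A$.
\end{lemma}

\begin{proof}
The support condition gives $u_w\in X$. The symbol $m$ of convolution with $k$
satisfies $|m(\xi)|\le C\min\{1,|\xi|^{-1}\}$ and
$|1-m(\xi)|\le C\min\{1,|\xi|\}^a$. Therefore
$|\widehat u_w|\le Cn2^{-J}\min\{1,r|\xi|\}|\widehat x|$, and \eqref{eq:modulus}
gives the first bound. For $h=x_w-x-u_w$, we have
\[
 |\xi|^{-a}|\widehat h|\le Cn\min\{r,|\xi|^{-1}\}^a\min\{1,t|\xi|\}\,|\widehat x| .
\]
Moreover,
\[
 \min\{r,|\xi|^{-1}\}^{2a}\min\{1,t|\xi|\}^2
 \le4\sum_{j=0}^J4^{-j}(2^jt)^{2a}\min\{1,2^jt|\xi|\}^2 .
\]
Indeed, one term suffices: the smallest $j$ with $2^jt|\xi|\ge1$, or $j=J$ if
there is none. Now \eqref{eq:modulus} and the smoothing property give
$h\in D(A)$ and the second bound. Since $x_w-x\in D(A)$, also $u_w\in D(A)$.
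\end{proof}

\subsection{Rates force regularity}

Let $s$, $\nu$ and $\gamma$ be as in \eqref{eq:gain}, so that $s=\nu/(\nu+a)$.
Put
\begin{equation}\label{eq:Psi}
 \Psi_J=\Bigl(\sum_{j=0}^J4^{j(\nu+a-1)}\Bigr)^{1/2}.
 \qquad\text{Then}\quad
 \Psi_J^s\asymp\gamma(L)\quad\text{whenever}\quad 2^{J(1-\nu)}\asymp L .
\end{equation}

\begin{theorem}[Converse theorem]\label{thm:converse}
Let $A$ be smoothing of order $a$, and let $0<s<1/(1+a)$ and $\rho>0$. Suppose
that an $L$-stable method satisfies $E(\delta)\le\rho\delta^s$ over a shift
class $\Orb(M)$ for all small $\delta$. Then $M$ is bounded in
$B^\nu_{2,\infty}$, and
\begin{equation}\label{eq:converse}
 \limsup_{t\to0}t^{-\nu}\mu_M(t)\le\bigl(C\gamma(L)\rho\bigr)^{1/(1-s)},
\end{equation}
where $C$ depends only on $d$, $a$, $s$ and $C_A$.
\end{theorem}

\begin{proof}
We may assume $M\ne\{0\}$. Let $J\ge1$ be the least integer with
\[
 2^{\nu-1}+8C_0L\,2^{-J(1-\nu)}\le q:=(1+2^{\nu-1})/2 .
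\]
Then $q<1$ and $2^{J(1-\nu)}\asymp L$. Define
\[
 b(t)=t^{-\nu}\mu_M(t),\qquad b^*(t)=\max_{0\le j\le J}b(2^jt),\qquad
 \delta(t)=2C_0\Psi_J\,b^*(t)\,t^{\nu+a}.
\]
Since $\mu_M$ is bounded, $\delta(t)=O(t^a)$. Choose $t_0\le2^{-J}r_0$ such that
the error bound holds at $\delta(t)$ for all $t\le t_0$.

Let $t\le t_0$, $x\in M$ and $|v|\le t$. By Lemma~\ref{lem:split},
Lemma~\ref{lem:line} applies with $n=2$, $\delta=\delta(t)$ and
$\varepsilon=2C_02^{-J}\mu_M(2^Jt)$. Taking the supremum over $x$ and $v$ gives
\[
 \mu_M(t)\le\tfrac12\mu_M(2t)+8C_0L\,2^{-J}\mu_M(2^Jt)+2\rho\,\delta(t)^s .
\]
We divide by $t^\nu$ and use $(\nu+a)s=\nu$ to obtain
\begin{equation}\label{eq:recursion}
 b(t)\le q\,b^*(t)+D\,b^*(t)^s,\qquad D=2\rho(2C_0\Psi_J)^s .
\end{equation}

Put $b_0=(D/(1-q))^{1/(1-s)}$ and $b_1=\sup_{t>t_0}b(t)<\infty$. We claim that
$b\le\max\{b_0,b_1\}$, and argue by induction over the intervals
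$(2^{-i-1}t_0,2^{-i}t_0]$. If $b(t)\le b(2^jt)$ for some $1\le j\le J$, the
induction hypothesis applies. Otherwise $b^*(t)=b(t)$, and \eqref{eq:recursion}
gives $b(t)\le b_0$. Hence $M$ is bounded in $B^\nu_{2,\infty}$.

The functions $b$ and $b^*$ have the same finite upper limit $N$ at zero. By
\eqref{eq:recursion}, $N\le qN+DN^s$, so $N\le b_0$. Together with
\eqref{eq:Psi}, this proves \eqref{eq:converse}.
\end{proof}

\begin{corollary}[Largest possible gain]\label{cor:gain}
Under the assumptions of Theorem~\ref{thm:converse}, let $A$ be a multiplier of
order $a$. There is an a priori choice of $\alpha$ such that, for all small
$\delta$, all $x\in\Orb(M)$ and $\|y-Ax\|\le\delta$,
\[
 \|B_\alpha y-P_{\ker(A)^\perp}x\|\le C\gamma(L)\rho\,\delta^s ,
\]
where $C$ depends only on $d$, $a$, $s$, $c_A$ and $C_A$.
\end{corollary}

\begin{proof}
Let $N$ be the right-hand side of \eqref{eq:converse}, $t=(\delta/N)^{1/(\nu+a)}$
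and $\sqrt\alpha=c_At^a$. For small $\delta$, we have $t\le1$ and
$\mu_M(t)\le2Nt^\nu$, and the cutoff retains all frequencies in
$\Gamma\cap\Ball_{1/t}$. By \eqref{eq:modulus}, the error is at most
$C_d\mu_M(t)+\delta/\sqrt\alpha\le CN^{1-s}\delta^s$.
\end{proof}

\section{Optimal fixed networks}\label{sec:fixed}

\subsection{One network for all noise levels}

The next result holds for any closed, densely defined operator between real
Hilbert spaces. It uses Kirszbraun's theorem \cite{Val}: a Lipschitz map from a
subset of a Hilbert space into a Hilbert space extends to the whole space with
the same Lipschitz constant.

\begin{theorem}[Construction of a fixed network]\label{thm:network}
Let $\emptyset\ne X_0\subseteq D(A)$, $0<s<1$, $L\ge1$ and $\rho,\delta_0>0$.
Suppose that, for all $x,x'\in X_0$, $u\in D(A)$ and $0<\delta\le\delta_0$,
\begin{equation}\label{eq:twopoint}
 \|A(x-x'-u)\|\le2\delta\quad\Longrightarrow\quad
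 \|x-x'\|\le L\|u\|+\rho\delta^s .
\end{equation}
Then there is a $3L$-Lipschitz map $V\colon X\to D(A)$ such that
\begin{equation}\label{eq:V}
 \|z+V(z)-x\|\le C_s\rho\delta^s,\qquad \|AV(z)\|\le4\delta
\end{equation}
whenever $x\in X_0$, $z\in D(A)$, $0<\delta\le\delta_0$ and
$\|A(z-x)\|\le\delta$. With $U=V$ in \eqref{eq:dp}, the method
$f_{12\delta}\circ T_\delta$ is $4L$-stable and has
$E(\delta)\le3C_s\rho\delta^s$ for $\delta\le\delta_0/3$.
\end{theorem}

\begin{proof}
We first construct an accurate Lipschitz map $F$. Let $\mathcal I$ be the set of
all triples $i=(x_i,z_i,\delta_i)$ as in the statement, and put
$\varepsilon_i=\rho\delta_i^s$. Condition \eqref{eq:twopoint}, with
$u=z_i-z_{i'}$ and $\delta=\max\{\delta_i,\delta_{i'}\}$, gives
\[
 \|x_i-x_{i'}\|^2\le2\bigl(L^2\|z_i-z_{i'}\|^2+\varepsilon_i^2+\varepsilon_{i'}^2\bigr).
\]
Let $(e_i)$ be the standard basis of $\ell^2(\mathcal I)$. The map
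$(Lz_i,\varepsilon_ie_i)\mapsto x_i$ is thus $\sqrt2$-Lipschitz on a subset of
$X\oplus\ell^2(\mathcal I)$. Let $\widetilde F$ be a Kirszbraun extension. Then
$F(z)=\widetilde F(Lz,0)$ is $\sqrt2L$-Lipschitz, and
$\|F(z_i)-x_i\|\le\sqrt2\varepsilon_i$ for every $i$.

Next we reduce the effect of $F-\id$ on the data. For $j\in\mathbb Z$, put
$\lambda_j=\rho2^{js}$ and $\sigma_j=2^j/\lambda_j$. Both sequences increase
geometrically. Let $P_j$ be the spectral projection of $(A^*A)^{1/2}$ for
$[\sigma_j,\sigma_{j+1})$, and define
\[
 S(h)=P_{\ker(A)}h+\sum_{j\in\mathbb Z}(\id-\Phi_{3\lambda_j})(P_jh),
 \qquad V(z)=S(F(z)-z).
\]
The map $S$ is nonexpansive, since it is nonexpansive on each of these
orthogonal blocks. It multiplies each block by a number in $[0,1]$ and removes
all blocks with $3\lambda_j\ge\|h\|$. Hence $V$ maps into $D(A)$ and has
Lipschitz constant at most $\sqrt2L+1\le3L$.

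Fix $(x,z,\delta)\in\mathcal I$, choose $J$ with $2^{J-1}<\delta\le2^J$, and put
$\Pi=\sum_{j\ge J}P_j$. Write $h=F(z)-z=(x-z)+g$, where
$\|g\|\le\sqrt2\lambda_J$. Then
\[
 \|\Pi h\|\le\delta/\sigma_J+\|g\|\le3\lambda_J ,
\]
so $S$ removes all blocks of $h$ with $j\ge J$. It follows that
\begin{align*}
 \|z+V(z)-x\|&\le\|g\|+\|h-S(h)\|
   \le\sqrt2\lambda_J+3\sum_{j\le J}\lambda_j\le C_s\rho\delta^s,\\
 \|AV(z)\|&\le\|A(\id-\Pi)h\|\le\delta+\sigma_J\|g\|\le4\delta .
\end{align*}

Finally, $z=T_\delta(y)$ satisfies $\|A(z-x)\|\le3\delta$ for admissible data.
By \eqref{eq:V} at level $3\delta$, clipping with $\beta=12\delta$ is inactive,
so $f_\beta(z)=z+V(z)$. Stability follows from Lemma~\ref{lem:stable}.
\end{proof}

\begin{remark}[Retraining]
Condition \eqref{eq:twopoint} is a two-point inequality of the type studied in
\cite{GAHA,Kel}. It holds whenever some method has $L$-Lipschitz maps
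$R_\delta\circ A$ and error at most $\rho\delta^s/2$. To see this, put
$h=(x-x'-u)/2$ and compare the reconstructions of $A(x-h)$ and $A(x'+h)$. Thus
any such method, even if retrained for every $\delta$, is matched up to
constants by one fixed data-proximal network.
\end{remark}

\subsection{The optimal error at a fixed noise level}

Let $A$ be a multiplier of order $a$, and put
$\Gamma_\Lambda=\{\xi\in\Gamma:\Lambda/2<|\xi|\le\Lambda\}$.

\begin{definition}[Exact smoothness]
An image $x\in D(A)$ has \emph{exact smoothness} $\nu\in(0,1)$ if there are
$c_x,C_x>0$ such that
\[
 \mu_x(t)\le C_xt^\nu,\qquad
 \|(\xi\cdot e)\widehat x\|_{L^2(\Gamma_\Lambda)}\ge c_x\Lambda^{1-\nu}
\]
for all $t>0$, $\Lambda\ge1$ and unit vectors $e$.
\end{definition}

\begin{example}[Power spectra and disks]\label{ex:disk}
The image with $\widehat x=|\xi|^{-\nu-d/2}\chi_{\{|\xi|>1/2\}}$ has exact
smoothness $\nu$. The indicator of the unit disk in $\R^2$ has exact smoothness
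$1/2$ for both multipliers in Example~\ref{ex:ops}. Indeed,
$\mu_x(t)\le C\sqrt t$ and $\widehat x(\xi)=J_1(|\xi|)/|\xi|$. The asymptotics of
the Bessel function $J_1$, together with positivity and continuity of the
integral, give $\int_{\Lambda/2}^\Lambda J_1(\tau)^2\tau\,d\tau\ge c\Lambda$ for
$\Lambda\ge1$.
\end{example}

\begin{theorem}[Sharp error]\label{thm:sharp}
Let $A$ be a multiplier of order $a$, let $x$ have exact smoothness $\nu$, and
let $X_0=\Orb(x)$. Put $s=\nu/(\nu+a)$ and $p=\min\{\nu+a,1\}/(1-\nu)$. There are
$c,C,L_0>0$, independent of $L$ and $\delta$, such that the following statements
hold for $L\ge L_0$.
\begin{enumerate}
\item[(1)] If $\delta\le cL^{-p}$, every method that is $L$-stable at level
$\delta$ has $E(\delta)\ge c\,\delta^s/\gamma(L)$.
\item[(2)] There is one network $U=V$ such that $f_{12\delta}\circ T_\delta$ is
$L$-stable and has $E(\delta)\le C\delta^s/\gamma(L)$ for all
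$\delta\le cL^{-p}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h$ be the difference of two translates of $x$ whose shifts are at distance
$t\in(0,1]$. Since $|e^{i\theta}-1|\ge|\theta|/2$ for $|\theta|\le1$,
\begin{equation}\label{eq:annulus}
 \|\widehat h\|_{L^2(\Gamma_{2^{-j}/t})}\ge\tfrac12c_x\,t^\nu2^{-j(1-\nu)}
 \qquad\text{if }j\ge0\text{ and }2^jt\le1 .
\end{equation}
Keeping only the first or the last term in \eqref{eq:Psi} also gives
\begin{equation}\label{eq:Psilow}
 2^{-j(\nu+a)}\Psi_j\ge2^{-j(1-\nu)p}\qquad(j\ge0).
\end{equation}

(1) Fix $n$ with $C_xn^{\nu-1}\le c_x/8$. Let $J$ be the least integer with
$2^J\ge n$ and $4LC_0C_xn2^{-J(1-\nu)}\le c_x/8$, so that
$2^{J(1-\nu)}\asymp L$. Define $t$ by $\delta=C_0C_xn\Psi_Jt^{\nu+a}$. By
\eqref{eq:Psilow}, $(2^Jt)^{\nu+a}\le CL^p\delta$, and hence $2^Jt\le r_0$ if $c$
is small. We apply Lemmas~\ref{lem:line} and~\ref{lem:split} with $|v|=t$, and
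\eqref{eq:annulus} with $j=0$. This yields
\[
 \tfrac12c_xt^\nu\le\tfrac18c_xt^\nu+\tfrac18c_xt^\nu+2E(\delta).
\]
Thus $E(\delta)\ge c_xt^\nu/8\ge c(\delta/\Psi_J)^s$, and \eqref{eq:Psi} proves
the claim.

(2) We verify \eqref{eq:twopoint} with $L/4$ in place of $L$ and
$\delta_0=3cL^{-p}$. Let $h$ and $t$ be as above, and let
$\|A(h-u)\|\le2\delta$. We may assume $L\|u\|/4<\|h\|$, so that
$\|u\|\le4C_xt^\nu/L$. Let $J$ be the largest integer with
$2^{J(1-\nu)}\le c_xL/(16C_x)$, and take $L_0\ge4$ so large that $J\ge0$. Let
$J'$ be the largest $j\le J$ with $2^jt\le1$.

For $0\le j\le J'$, the norm of $u$ is at most half of the lower bound in
\eqref{eq:annulus}, and $\sigma\ge c_A(2^jt)^a$ on $\Gamma_{2^{-j}/t}$. These
sets are disjoint, so
\[
 2\delta\ge\|\sigma(\widehat h-\widehat u)\|\ge\tfrac14c_Ac_x\,t^{\nu+a}\Psi_{J'} .
\]
If $J'<J$, then $t>2^{-J'-1}$, and \eqref{eq:Psilow} gives $\delta\ge c'L^{-p}$
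with $c'$ independent of $c$. This is impossible for small $c$. Hence $J'=J$ and
\[
 \|h\|\le C_xt^\nu\le C(\delta/\Psi_J)^s\le C'\delta^s/\gamma(L).
\]
Theorem~\ref{thm:network} completes the proof.
\end{proof}

\begin{remark}[Interpretation]
For injective $A$, part (1) with $L=L_0$ shows that the spectral cutoff has error
at least $c\delta^s$ for every a priori parameter choice. The factor $\gamma(L)$
in Corollary~\ref{cor:gain} is therefore sharp. If $\nu+a>1$, part (2) with
$L=(c/\delta)^{1/p}$ gives the error $C\delta^\nu$. For example, let
$A=(1-\Delta)^{-1}$ and let $x$ be a disk. The data then determine the image to
order $\delta^{1/2}$, but the best rate for any fixed $L\geq L_0$ is $\delta^{1/5}$.
\end{remark}

\subsection{Optimality of the threshold}

The condition $s\ge1/(1+a)$ corresponds to $\nu\ge1$. In this whole range,
including the endpoint, a rate no longer forces regularity.

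\begin{proposition}[Failure beyond the threshold]\label{prop:threshold}
Let $A=(1-\Delta)^{-a/2}$ on $L^2(\R^d)$. There is $x\notin B^1_{2,\infty}$ such
that, for every $s<1$, some fixed Lipschitz network gives
$f_{12\delta}\circ T_\delta$ the rate $s$ over $\Orb(x)$.
\end{proposition}

\begin{proof}
Let $\widehat x=|\xi|^{-1-d/2}(\log|\xi|)^{1/2}\chi_{\{|\xi|>1\}}$. Its norm
outside $\Ball_\Lambda$ has order $\Lambda^{-1}\sqrt{\log\Lambda}$, so
$x\notin B^1_{2,\infty}$. Let $h$ be the difference of two translates at distance
$t\le1$. Integration in polar coordinates gives
$\|h\|\le Ct\log(e/t)\le C'\sqrt t$. For $0<\eta<1$ and $\Lambda=2t^{-\eta}$, we
have $t\Lambda\le2$, and therefore
\[
 \|\widehat h\|_{L^2(\Ball_\Lambda)}\ge c\,t\log\Lambda\ge c_1\eta\|h\|
\]
with $0<c_1\le1$. Put $L=2/(c_1\eta)$. If $\|A(h-u)\|\le2\delta$ and
$L\|u\|<\|h\|$, then
$2\delta\ge c\eta\Lambda^{-a}\|h\|\ge c_\eta\|h\|^{1+2a\eta}$. Thus
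\eqref{eq:twopoint} holds with $s=1/(1+2a\eta)$. Apply
Theorem~\ref{thm:network} with $\eta$ small.
\end{proof}

\section{Limited-angle tomography and calmness}\label{sec:ct}

In this section, $d=2$ and $A=\mathcal R_I$. We treat both models discussed in
\cite[Section~4]{FGH}: images in $L^2(\R^2)$, and compactly supported images.

\subsection{Shifted disks}

For disks, $a=\nu=1/2$, which is the logarithmic case in \eqref{eq:gain}.

\begin{corollary}[Exponential cost of the gain]\label{cor:disk}
Let $X=L^2(\R^2)$ and $X_0=\Orb(\chi_{\Ball_1})$. For $L\ge L_0$ and
$\delta\le cL^{-2}$, the optimal error of $L$-stable methods satisfies
\[
 \inf E(\delta)\asymp\delta^{1/2}(\log L)^{-1/4}.
\]
For each $L$, one fixed data-proximal network attains this order at all these
noise levels. The optimal error among all methods has order
$\delta^{1/2}(\log(1/\delta))^{-1/4}$ as $\delta\to0$.
\end{corollary}

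\begin{proof}
The first two assertions follow from Example~\ref{ex:disk} and
Theorem~\ref{thm:sharp}. The upper bound in the third follows with
$L=(c/\delta)^{1/2}$. For the lower bound, \eqref{eq:slice} and
$|\widehat x|\le C(1+|\xi|)^{-3/2}$ give $\|A(x_v-x)\|\le Ct\sqrt{\log(1/t)}$ for
$|v|=t\le r_0$. With $t=c\delta(\log(1/\delta))^{-1/2}$, the data $Ax$ are
admissible for both $x$ and $x_v$. Hence $2E(\delta)\ge\|x_v-x\|\ge c\sqrt t$.
\end{proof}

\subsection{Compact support and invisible singularities}

From now on, $\Omega$ is the open unit disk. Then $A$ is injective, and only the
clipped correction in \eqref{eq:dp} remains. Let $W$ be an open cone containing
$\overline\Gamma\setminus\{0\}$. The following cutoff uses the classical device
of repeated convolution \cite[Section~1.3]{Hor}.

\begin{lemma}[A cutoff with finite range]\label{lem:cutoff}
There is $K\ge1$ such that, for every $N\in\mathbb N$, there is an even function
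$\psi_N\colon\R^2\to[0,1]$ with
\[
 1-\psi_N\le e^{-N}\ \text{ on }\Gamma,\qquad
 \psi_N\le e^{-N}\ \text{ outside }W\cup\Ball_{KN},
\]
whose Fourier multiplier $\psi_N(D)$ enlarges supports by at most $r_0$.
\end{lemma}

\begin{proof}
Let $g(\xi)$ be the mean of $e^{-i\xi\cdot\zeta}$ over $\zeta\in\Ball_{r_0/4}$.
It is real and even, $g\ge1/2$ on $\Ball_1$, and $|g(\xi)|\le C_g/|\xi|$. Let
$\pi_N$ be the probability density proportional to $g(\xi/N)^{4N}$. Its inverse
Fourier transform is supported in $\Ball_{r_0}$. For a large constant $K'$ and
all $N\ge1$,
\[
 \int_{|\xi|>K'N}\pi_N\,d\xi\le K'^2(2C_g/K')^{4N}\le e^{-N}.
\]
Put $Z=\{\xi:\dist(\xi,\Gamma)\le K'N\}$ and $\psi_N=\pi_N*\chi_Z$. Both bounds
follow, since $\dist(\xi,\Gamma)\ge c|\xi|$ outside $W$. The support property
holds for $\pi_N*\chi_{Z\cap\Ball_\Lambda}$ by the convolution theorem. It passes
to the limit $\Lambda\to\infty$ by dominated convergence.
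\end{proof}

Let $\Orb(x)$ be a shift class, $|w|\le r_0$, and $h=x_w-x$. Then
$u_w=\psi_N(D)h$ belongs to $X$. By \eqref{eq:slice} and Lemma~\ref{lem:cutoff},
\begin{equation}\label{eq:ctsplit}
 \|A(h-u_w)\|\le2\|A\|\|x\|e^{-N},\qquad
 \|u_w\|\le\|\widehat h\|_{L^2(W)}+\|\widehat h\|_{L^2(\Ball_{KN})}+2\|x\|e^{-N}.
\end{equation}
This gives a necessary condition for the stable recovery of invisible
singularities at any H\"older rate.

\begin{theorem}[Visible regularity controls invisible regularity]
\label{thm:microlocal}
Suppose that an $L$-stable method has some rate $s>0$ over the shift class
$\Orb(x)$. If $0<\nu<1$ and
$\|\widehat x\|_{L^2(W\setminus\Ball_\Lambda)}=O(\Lambda^{-\nu})$, then
$x\in B^\nu_{2,\infty}$.
\end{theorem}

\begin{proof}
We may assume $s\le1$ and $x\ne0$. For small $t$, put
$N=\lceil s^{-1}\log(1/t)\rceil$ and $\delta=2\|A\|\|x\|e^{-N}$. Then
$e^{-N}\le t$ and $E(\delta)\le Ct$. For $|w|\le2t$, summation over dyadic annuli
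gives $\|\widehat h\|_{L^2(W)}\le Ct^\nu$. Also
$\|\widehat h\|_{L^2(\Ball_{KN})}\le2tKN\|x\|\le Ct^\nu$. By \eqref{eq:ctsplit}
and Lemma~\ref{lem:line} with $n=2$, the function $b(t)=t^{-\nu}\mu_x(t)$
satisfies $b(t)\le2^{\nu-1}b(2t)+C$ for small $t$. It is therefore bounded.
\end{proof}

\subsection{Calm networks outperform Lipschitz networks}

Let $b_1,b_2\in\R^2$ be linearly independent, and let $x=\chi_\Sigma$ with
\[
 \Sigma=\{\tau_1b_1+\tau_2b_2:|\tau_1|,|\tau_2|\le1\},\qquad
 \Sigma+\Ball_{2r_0}\subseteq\Omega .
\]
We assume that the edges are invisible, in the sense that $\xi\cdot b_1$ and
$\xi\cdot b_2$ do not vanish on $\overline\Gamma\setminus\{0\}$. Such
parallelograms exist for every $I$ with $|I|<\pi$ and every $r_0<1/2$.

\begin{theorem}[Separation]\label{thm:calm}
Let $X_0=\Orb(\chi_\Sigma)$ and $\ell=\log(1/\delta)$. There are
$c,C,\delta_0>0$ such that the following statements hold for
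$\delta\le\delta_0$.
\begin{enumerate}
\item[(1)] If $1\le L\le1/\delta$, every method that is $L$-stable at level
$\delta$ has $E(\delta)\ge c/(L\sqrt\ell)$.
\item[(2)] The spectral cutoff $B_\alpha$ with $\alpha=\delta^2\ell$ has
$E(\delta)\le C/\sqrt\ell$.
\item[(3)] There are Lipschitz maps $V_\delta$ whose networks \eqref{eq:dp}
satisfy
\[
 \|f_\beta(z)-x'\|\le C\|z-x'\|\qquad(z\in X,\ x'\in X_0,\ \beta>0),
\]
and for which $f_{C\delta}\circ B_\alpha$, with $\alpha$ as in (2), has
$E(\delta)\le C\sqrt\delta$. Every method has $E(\delta)\ge c\sqrt\delta$.
\end{enumerate}
\end{theorem}

We first collect the properties of $x$. Its Fourier transform is a multiple of
$\prod_{i=1}^2\sin(\xi\cdot b_i)/(\xi\cdot b_i)$. Choosing $W$ close enough to
$\Gamma$, we obtain
\begin{equation}\label{eq:par}
 |\widehat x|\le C(1+|\xi|)^{-2}\ \text{ on }W,\qquad
 \|\widehat x\|_{L^2(|\xi|>\Lambda)}\asymp\Lambda^{-1/2}\ \ (\Lambda\ge1),\qquad
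 \mu_x(t)\le C\sqrt t .
\end{equation}
For small $v$ parallel to $b_1$, we have exactly
$\|x_v-x\|=c_\Sigma\sqrt{|v|}$. Since
$\int_\Gamma|\xi||\widehat x|^2\,d\xi<\infty$, \eqref{eq:slice} gives
\begin{equation}\label{eq:datalip}
 \|A(x_v-x_w)\|\le C|v-w|\qquad(|v|,|w|\le2r_0).
\end{equation}
The calm network will exploit the fact that the initial reconstruction stays at
a definite distance from $X_0$. The next lemma determines this distance.

\begin{lemma}[Spectral tails]\label{lem:tail}
Let $Q_\alpha=\chi_{[0,\alpha)}(A^*A)$. For small $\alpha$ and uniformly in
$|v|\le r_0$,
\[
 \|Q_\alpha x_v\|\asymp(\log(1/\alpha))^{-1/2}.
\]
\end{lemma}

\begin{proof}
For the lower bound, let $N=\lceil\log(1/\alpha)\rceil$ and
$g=x_v-\psi_N(D)x_v\in X$. By Lemma~\ref{lem:cutoff} and \eqref{eq:par},
$\|Ag\|\le C\alpha$ and $\|g\|^2\ge c/N$. Since $0\le\psi_N\le1$,
\[
 \|g\|^2\le\langle x_v,g\rangle
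 \le\|Q_\alpha x_v\|\|g\|+\alpha^{-1/2}\|x\|\|Ag\| .
\]
The last term is $O(\sqrt\alpha)$. Hence $\|Q_\alpha x_v\|\ge\|g\|/2$ for small
$\alpha$.

For the upper bound, we show that there is $K_1$ with
\begin{equation}\label{eq:observe}
 \|\widehat h\|_{L^2(\Ball_N)}\le e^{K_1N}\|Ah\|+e^{-N}\|h\|
 \qquad(h\in X,\ N\in\mathbb N).
\end{equation}
The Remez inequality \cite{BG} states that
$\sup_{\Ball_1}|P|\le(C/|F|)^n\sup_F|P|$ for real polynomials $P$ of degree at
most $n$ and sets $F\subseteq\Ball_1$ of positive measure. Fix a disk
$D\subseteq\Gamma\cap\Ball_1$. Applying this to the half of $D$ on which $|P|$ is
smallest gives $\|P\|_{L^2(\Ball_1)}\le C_D^n\|P\|_{L^2(D)}$ for $n\ge1$, with
$C_D\ge1$. The same bound holds for complex $P$ and, by dilation, for the pair
$\Ball_N$, $ND$.

Let $P$ be the Taylor polynomial of $\widehat h$ at zero of degree $n-1$. Since
$h$ is supported in $\Ball_1$,
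$\|\widehat h-P\|_{L^2(\Ball_N)}\le N(eN/n)^n\|h\|$. By \eqref{eq:slice},
$\|\widehat h\|_{L^2(ND)}\le\sqrt N\|Ah\|$. Hence
\[
 \|\widehat h\|_{L^2(\Ball_N)}\le C_D^n\sqrt N\|Ah\|+2N(C_DeN/n)^n\|h\| ,
\]
and $n=\lceil e^3C_D\rceil N$ gives \eqref{eq:observe}.

Now take $h=Q_\alpha x_v$, so that $\|Ah\|\le\sqrt\alpha\|h\|$ and
$\|h\|^2=\langle h,x_v\rangle$. Splitting this inner product at $|\xi|=N$ gives
\[
 \|h\|\le\|x\|\bigl(e^{K_1N}\sqrt\alpha+e^{-N}\bigr)+CN^{-1/2}.
\]
It remains to choose $N=\lfloor\log(1/\alpha)/(4K_1)\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calm}]
(1) Put $N=\lceil4\ell\rceil$ and $t=\eta^2/(L^2\ell)$, with a constant
$\eta\in(0,1)$ to be chosen. For $\delta$ small depending on $\eta$, we have
$\delta^3\le t\le r_0/2$, and the first bound in \eqref{eq:ctsplit} is at most
$\delta$. For $|w|\le2t$ and $h=x_w-x$, \eqref{eq:par} and \eqref{eq:modulus}
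give
\[
 \|\widehat h\|_{L^2(W)}\le Ct\sqrt{\log(e/t)},\qquad
 \|\widehat h\|_{L^2(\Ball_{KN})}\le CtKN\,\mu_x(1/(KN))\le Ct\sqrt N .
\]
Thus $\|u_w\|\le Ct\sqrt\ell$, with $C$ independent of $\eta$ and $L$. We apply
Lemma~\ref{lem:line} with $n=2$ and $v=tb_1/|b_1|$ to obtain
\[
 (1-2^{-1/2})c_\Sigma\sqrt t\le4C\eta\sqrt t+2E(\delta).
\]
For small $\eta$, this gives $E(\delta)\ge c'\sqrt t=c'\eta/(L\sqrt\ell)$.

(2) Let $\|y-Ax_v\|\le\delta$ and $z=B_\alpha y$. Then
$z-x_v=B_\alpha(y-Ax_v)-Q_\alpha x_v$ and $Q_\alpha z=0$. Since
$\log(1/\alpha)\asymp\ell$ and $\|AB_\alpha\|\le1$, Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:init}
 \|z-x_v\|\le C/\sqrt\ell,\qquad
 \|A(z-x_v)\|\le\delta+C\sqrt{\alpha/\ell}\le C'\delta,\qquad
 \dist(z,X_0)\ge c/\sqrt\ell .
\end{equation}

(3) For $z\in X$, let $\bar v(z)$ be the projection of the vector
$|\Sigma|^{-1}\int z(\zeta)\zeta\,d\zeta$ onto $\Ball_{r_0}$. Then
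$\bar v(x_v)=v$. For $h\in X$ and almost every $\varphi\in I$,
\[
 (\cos\varphi,\sin\varphi)\cdot\int h(\zeta)\zeta\,d\zeta
 =\int_{-1}^1\tau\,(Ah)(\varphi,\tau)\,d\tau .
\]
Squaring and integrating over $I$ shows that
$|\bar v(z)-\bar v(z')|\le C\|A(z-z')\|$. With a constant $\kappa$ to be chosen,
define
\[
 F_\delta(z)=k_\delta*x_{\bar v(z)},\qquad
 V_\delta(z)=\Phi_{\kappa\dist(z,X_0)}\bigl(F_\delta(z)-z\bigr).
\]
The map $V_\delta$ is Lipschitz, because $k_\delta*x\in H^1$ and $\Phi_\beta(w)$
is nonexpansive in each of $\beta$ and $w$. Since
$\|V_\delta(z)\|\le\kappa\dist(z,X_0)$, we have
$\|f_\beta(z)-x'\|\le(1+\kappa)\|z-x'\|$ for all $x'\in X_0$.

Now let $z$ and $v$ be as in \eqref{eq:init}. Then $|\bar v(z)-v|\le C\delta$.
We write $F_\delta(z)-x_v=\int k(w)(x_{\bar v(z)+\delta w}-x_v)\,dw$ and use
\eqref{eq:par} and \eqref{eq:datalip} to get
\[
 \|F_\delta(z)-x_v\|\le C\sqrt\delta,\qquad \|A(F_\delta(z)-x_v)\|\le C\delta .
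\]
By \eqref{eq:init}, $\|F_\delta(z)-z\|\le\kappa\dist(z,X_0)$ for a large constant
$\kappa$, and $\|A(F_\delta(z)-z)\|\le C\delta$. Both clippings are therefore
inactive for $\beta=C\delta$, and $f_\beta(z)=F_\delta(z)$ has error at most
$C\sqrt\delta$.

Finally, let $v$ be parallel to $b_1$ with $|v|=c\delta$. By \eqref{eq:datalip},
the data $Ax$ are admissible for both $x$ and $x_v$. Every method thus has
$2E(\delta)\ge c_\Sigma\sqrt{c\delta}$.
\end{proof}

\begin{remark}[The role of calmness]
The networks in (3) fix every point of $X_0$ and are uniformly calm there. They
therefore satisfy the hypotheses of \cite[Theorem~3.8]{FGH}. By (1) and
Lemma~\ref{lem:stable}, any networks \eqref{eq:dp} that reach the error
$O(\sqrt\delta)$ from this initialization need a correction $V$ with Lipschitz
constant at least $c(\delta\ell)^{-1/2}$. The general theorem of \cite{FGH} thus
covers methods whose accuracy is out of reach for the fixed networks of
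\cite[Corollary~3.14]{FGH} with the same initialization, for every choice of the
budget.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For multipliers of order $a$, shift classes, and rates below $1/(1+a)$, stable
post-processing cannot improve on the best spectral rate outside the null space.
It can improve the constant by a factor of order $\gamma(L)$, and a single
data-proximal network realizes this factor on translates of an image of exact
smoothness. This answers the question of \cite{FGH} on the gain at a fixed noise
level for these classes. In limited-angle tomography with a support constraint,
replacing a uniform Lipschitz bound by uniform calmness can change the rate from
logarithmic to $\delta^{1/2}$.

The results concern worst-case noise, so they do not bound the average gains
measured with random noise in \cite{FGH}. They cover a nonlinear initialization,
such as total variation, only if it has the Lipschitz property in
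Lemma~\ref{lem:stable}. The constructions produce Lipschitz maps, and we make no
claim about their size or training. Sharp gains for random noise and for total
variation initialization are natural next questions.

\end{document}
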